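# R-order of the modified nonmonotone Armijo method with windowed Lipschitz estimates on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** Shi and Wang start a nonmonotone Armijo line search from the reciprocal of the largest of the last $M$ secant estimates of the Lipschitz constant. They proved R-linear convergence and left open how $M$ is related to the dimension. We study the gradient version of their method on strictly convex quadratics with $n\ge3$ distinct eigenvalues. Let $M$ exceed a threshold depending only on $n$, and exclude countably many values of the first estimate. Then a set of initial points of positive measure gives R-superlinear convergence, with R-order between $M^{1/(nM)}$ and $(57M)^{1/(nM)}$. If the method begins with an upper bound on the Lipschitz constant and a finite warm-up with a longer window, the same orders hold for an absolutely continuous random initial point with probability tending to one as $M\to\infty$. Conversely, under a condition on the backtracking ratio that Shi and Wang's parameters satisfy, no nonterminating run has R-order above $(2M)^{2/M}$.

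**Keywords** Unconstrained optimization · Nonmonotone line search · Superlinear convergence · R-order

**Mathematics Subject Classifications (2020)** 90C30 · 65K05 · 90C20

## 1 Introduction

Let $f:R^N\to R$ be continuously differentiable, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. We consider the gradient method

$$x_{k+1}=x_k-\alpha_kg_k,\qquad k=0,1,2,\dots \tag{1}$$

Shi and Wang [10] modified the nonmonotone line search of Grippo et al. [5] by means of an estimate $L_k$ of the Lipschitz constant of $\nabla f$. For (1), they take the largest $\alpha\in\{1/L_k,\rho/L_k,\rho^2/L_k,\dots\}$ such that

$$f(x_k-\alpha g_k)\le\max_{0\le j\le m(k)}f_{k-j}-\sigma\alpha\|g_k\|^2\big(1-\tfrac12\alpha\mu L_k\big). \tag{2}$$

With $\delta_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, they choose one of the quotients

$$r_k=\frac{\|y_k\|}{\|\delta_k\|},\qquad r_k=\frac{|\delta_k^Ty_k|}{\|\delta_k\|^2},\qquad r_k=\frac{\|y_k\|^2}{|\delta_k^Ty_k|}, \tag{3}$$

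and maximize it over a sliding window:

$$L_k=\max\{r_{k-1},\dots,r_{k-M}\}. \tag{4}$$

These are the estimates (69), (71) and (73) of [10]. Theorem 4.1 of that paper gives R-linear convergence for uniformly convex functions. Its experiments favor small $M$ on small problems, and the authors report that they looked for a relationship between $M$ and the dimension without finding one.

The last two quotients in (3) are those of Barzilai and Borwein [1]. With them, (4) is a gradient method with retards [4], and the ABBmin method [3] uses a similar window. The following is known for strictly convex quadratics with $n$ distinct eigenvalues.

(a) **Barzilai–Borwein steps** ($M=1$). Superlinear convergence for $n=2$ goes back to [1]. Gu [8] proved it for the long step on an open set of initial points when $n=3$ and the eigenvalues are not equally spaced. For every $n\ge4$, Li et al. [9] found an open set of problems and initial points on which it fails. Yang and Yuan [11] determined the worst-case linear factor.

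(b) **Cyclic steps.** From a simplified logarithmic model, Dai and Fletcher [2] predicted that steepest descent with each exact step repeated $\ell$ times is superlinear when $n<2\ell$. Gu [6] proved this for almost every initial point. In [7] he treated cyclic Barzilai–Borwein steps for $n=2$ and cyclic Ritz steps. For a fixed history length, he reached arbitrary $n$ by inserting prescribed sampling steps into every cycle.

The rule (4) has no prescribed cycle, and each of its steps comes from an earlier gradient. We know of no previous superlinear result for it with $M\ge2$.

In this paper we show that on quadratics the R-linear rate of [10] can be improved to the R-order

$$1+\frac{\log M+O(1)}{nM}$$

when $M$ is large and $n\ge3$. For the algorithm of [10] with a generic $L_0$, this holds on a set of initial points of positive measure. After a warm-up that uses an upper bound on the Lipschitz constant, it holds with probability tending to one. All three quotients are covered, and the line search is kept. We also prove that the order never exceeds $1+O(\log M/M)$ on a nonterminating run if $2\rho(1-\sigma)>1$. The use of logarithms of gradient components follows [2], but we keep the terms that the simplified model discards.

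Section 2 specifies the algorithm. Section 3 proves superlinear convergence and determines its order. Section 4 gives the lower bound on the error, and Section 5 concludes.

## 2 Line search with windowed estimates

We work in exact arithmetic under the following assumption.

- (H) $f(x)=\frac12x^TAx$, where $A$ is symmetric with distinct eigenvalues $0<\lambda_1<\dots<\lambda_n$.

A linear term can be removed by translation. Put $\kappa=\lambda_n/\lambda_1$, and let $g_k^{(i)}$ be the norm of the projection of $g_k$ onto the $i$th eigenspace.

**Algorithm (W)** Choose $\sigma\in(0,\frac12)$, $\rho\in(0,1)$, $\mu\in[0,2)$, $M\ge1$, $L_0>0$, $x_0$ and one quotient in (3). Let $m(k)=\min\{k,M\}$ and $k:=0$.

Step 1. Stop if $g_k=0$.

Step 2. Find $\alpha_k$ from (2) and $x_{k+1}$ from (1).

Step 3. Compute $r_k$ and $L_{k+1}$, increase $k$ by one, and return to Step 1.

We consider two ways of starting the window.

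(S1) **Standard start**, as in [10]. Put $K=M$. Use $L_k=r_{k-1}$ for $1\le k\le M$, and (4) for $k>M$.

(S2) **Warm-up.** Take $L_0>\lambda_n$, $K=\lceil M^{3/2}\rceil$ and $r_{-1}=L_0$. Use $L_k=\max\{r_j:\max(-1,k-K)\le j<k\}$ for $k\le K+M$, and (4) for $k>K+M$.

In both cases, for $k>K$ the window contains the last $M$ indices, and $L_{k+1}\le\max\{L_k,r_k\}$. We call step $k$ *full* if $\alpha_k=1/L_k$.

When no component vanishes, define the *depths*

$$z_i(k)=2\log\big(g_k^{(1)}/g_k^{(i)}\big),\qquad i=2,\dots,n.$$

Below, the indices $b,c,i$ of depths range over $\{2,\dots,n\}$, and vectors of depths carry the maximum norm. A full step gives

$$z(k+1)=z(k)+\phi(L_k),\qquad \phi_i(L)=2\log\frac{|L-\lambda_1|}{|L-\lambda_i|}. \tag{5}$$

Each $\phi_i$ is increasing on $(\lambda_1,\lambda_2)$. Moreover $r_k=r(z(k))$, where, with $z_1=0$,

$$r(z)^\nu=\frac{\sum_{j=1}^n\omega_j\lambda_j^\nu e^{-z_j}}{\sum_{j=1}^n\omega_je^{-z_j}}. \tag{6}$$

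Here $(\nu,\omega_j)$ equals $(2,1)$, $(1,1)$ and $(1,\lambda_j)$ for the three quotients. By the Cauchy–Schwarz inequality, $r_k\ge R_k:=g_k^TAg_k/\|g_k\|^2$.

**Remark 2.1** The step sizes depend on $x_0$ only through $z(0)$, and they are Borel functions of it. Off a null set, $x_0\mapsto z(0)$ is a smooth submersion onto $R^{n-1}$. Hence a Borel set of vectors $z(0)$ is null if and only if the corresponding set of initial points is null.

## 3 Superlinear convergence

Call $x_0$ *good* if all $g_k^{(i)}$ are positive, all steps with $k\ge1$ are full, and

$$M^{\frac1{nM}}\le\liminf_{k\to\infty}\Big(\log\frac1{\|g_k\|}\Big)^{1/k}\le\limsup_{k\to\infty}\Big(\log\frac1{\|g_k\|}\Big)^{1/k}\le(57M)^{\frac1{nM}}. \tag{7}$$

The lower limit in (7) is the R-order. For $M\ge2$, a good point gives $\|x_k\|^{1/k}\to0$.

**Theorem 3.1** *For every $n\ge3$ there is $M_0(n)$ with the following property. Assume that (H) holds, $M\ge M_0(n)$, and $L_0\ne\rho^j\lambda_i$ for all $j\ge0$ and $1\le i\le n$. Then the good initial points of Algorithm (W) with (S1) have positive Lebesgue measure.*

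**Theorem 3.2** *Assume that (H) holds with $n\ge3$. Fix $L_0>\lambda_n$ and use (S2).*

*(a) If $x_0$ has any fixed absolutely continuous distribution, then the probability that it is good tends to $1$ as $M\to\infty$.*

*(b) For almost every $x_0$, the number of integers $M\le T$ for which $x_0$ is not good is $O(\sqrt T)$.*

The proofs rest on the following cycle. When component $b$ dominates, an estimate close to $\lambda_b$ stays in the window for $M$ steps and makes $z_b$ very large. The window then releases the small estimates recorded during these steps, oldest first. They reduce component 1 until another component $c$ overtakes it. Lemmas 3.1–3.4 describe one such round, and Lemma 3.5 shows that the rounds continue forever outside a small set.

For $H>0$ define the convex sets

$$P_0=\{z:z_i\ge H\text{ for all }i\},$$

$$P_b^+=\{z:z_b\ge H,\ z_i\ge z_b+H\ (i\ne b)\},\qquad P_b^-=\{z:z_b\le-H,\ z_i\ge H\ (i\ne b)\}.$$

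**Lemma 3.1** *There are constants $C_0\ge C_1\ge n$, depending only on $A$ and $\sigma$, such that the following hold for every $H\ge C_0$.*

*(a) On $P_b^\pm$,*

$$\phi_i(r(z))=\begin{cases}-2z_b+E(z),&z\in P_b^+\text{ or }i=b,\\ E(z),&\text{otherwise}.\end{cases}$$

*In each case $|E|\le C_1$, and $E$ has Lipschitz constant at most $C_1e^{-H}$. We have $r<\lambda_2$ on $P_0$ and $r<\lambda_b$ on $P_b^-$. Also $\big|\log(1-\lambda_i/r)^2\big|\le C_1$ on $P_b^+$, and on $P_b^-$ if $i\ne b$.*

*(b) If $z,z'\in P_0\cup P_b^-$ and $\min z\le\min z'-H$, then $r(z)>r(z')$.*

*(c) Step $k$ is full in each of these cases: $L_k\ge r_k$; or $k\ge1$ and $z(k)\in P_0$; or $k\ge2$, $z(k)\in P_b^-$ and $z(k-1)\in P_b^+\cup P_b^-$.*

*Proof* By (6), on $P_b^+$ we have $r-\lambda_1=e^{-z_b}G$, where $G$ is an analytic function of $e^{-z_b}$ and the $e^{z_b-z_i}$, $i\ne b$, and is positive at the origin. On $P_b^-$ we have $\lambda_b-r=e^{z_b}G$, where $G$ is such a function of $e^{z_b}$ and the $e^{-z_i}$, $i\ne b$. All these variables are at most $e^{-H}$. On $P_0$, (6) gives $\log(r-\lambda_1)=-\min z+O(1)$. These formulas prove (a) and (b).

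For (c), observe that

$$f(x_k-g_k/L_k)=f_k-\frac{\|g_k\|^2}{L_k}\Big(1-\frac{R_k}{2L_k}\Big).$$

So the step is full if $R_k\le2(1-\sigma)L_k$. Recall that $2(1-\sigma)>1$ and that $L_k\ge r_{k-1}\ge\lambda_1$ for $k\ge1$. For large $C_0$, this settles every case except $z(k-1)\in P_b^+$, $z(k)\in P_b^-$. In that case

$$\|g_k\|^2\le n\big(g_k^{(b)}\big)^2\le n\kappa^2e^{-H}\|g_{k-1}\|^2.$$

Hence $f(x_k-g_k/L_k)+\sigma\|g_k\|^2/L_k\le f_{k-1}$ for large $C_0$, and (2) holds. □

From now on $M\ge10$ and $H=C_0+3\log M$. Thus $|E|\le H$, and $E$ has Lipschitz constant at most $M^{-3}$. The symbol $\Delta$ denotes the difference of a quantity between two runs.

An index $p>K$ is a *peak for $b$* if $z(p-1),z(p)\in P_b^-$, $L_p=r_{p-1}$, $L_{p+1}=r_p$, and

$$a=-z_b(p),\quad v=z_b(p+1)\qquad\text{satisfy}\qquad H\le|v|\le a-H.$$

We call $a$ the *height* of the peak and the indices $i\ne b$ *waiting*.

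An index $t>K$ is a *crossing for $c$* if there are $l<t-1$ and $b$ such that

$$z(l),z(l+1)\in P_b^+,\qquad L_t=r_l,\qquad L_{t+1}=\max\{r_{l+1},r_t\},$$

and the numbers $u=z_c(t)$, $h=-\phi_c(r_l)$, $h^+=-\phi_c(r_{l+1})$ satisfy

$$0\le u<h,\qquad |h^+-h|\le h/100,\qquad H\le h/100,\qquad z_i(t)\ge4h\ \ (i\ne c).$$

Its *type* records whether $r_{l+1}\ge r_t$. It is *regular* if

$$H\le u\le h-H\qquad\text{and}\qquad|z_c(t+3)|\ge H. \tag{8}$$

**Lemma 3.2** *(a) At a regular crossing, steps $t,t+1,t+2$ are full, and $t+2$ is a peak for $c$ of height $a\in[0.99h,1.51h]$. Moreover, $|z_i(t+2)-z_i(t)|\le2.1h$ for $i\ne c$.*

*(b) Let two runs have crossings with the same $t,l,b,c$. Suppose that*

$$\|\Delta z(t)\|\le M|\Delta u|,\qquad\|\Delta\phi(r_l)\|,\ \|\Delta\phi(r_{l+1})\|\le|\Delta u|/100. \tag{9}$$

*Then $|\Delta(h-u)|\ge0.9|\Delta u|$. Suppose also that both crossings satisfy the first condition in (8) and have the same type. Then $a=-z_c(t+2)$ and $v=z_c(t+3)$ satisfy*

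$$|\Delta a|\ge0.9|\Delta u|,\qquad0.9|\Delta u|\le|\Delta v|\le4|\Delta a|,$$

*and $|\Delta z_i(k)|\le|\Delta z_i(t)|+3|\Delta u|$ for $i\ne c$ and $k=t+2,t+3$.*

*Proof* Let $H\le u\le h-H$. We apply Lemma 3.1 at each step. First $z(t)\in P_c^+$, so step $t$ is full and $z_c(t+1)=u-h\le-H$. Since $\phi_c$ is increasing, step $t+1$ lowers $z_c$ by

$$\tau=\min\{h^+,\,2u-E(z(t))\}\in[H,h^+].$$

Steps $t$, $t+1$ and $t+2$ change the other depths by at most $h+2H$, $\tau+2H$ and $H$, respectively. Thus $z(t+1),z(t+2)\in P_c^-$, these steps are full, $L_{t+2}=r_{t+1}$ and $L_{t+3}=r_{t+2}$. We obtain

$$a=h-u+\tau,\qquad v=h-u-\tau+E(z(t+1)). \tag{10}$$

Therefore $a+v\ge H$ and $a-v\ge H$. Also $a=h+\min\{h^+-u,\,u-E(z(t))\}$. Both terms of this minimum are at least $-h/100$, and their mean is at most $0.51h$. This proves (a).

The first claim of (b) follows from (9). For crossings of the same type, $\Delta\tau$ is within $0.01|\Delta u|$ of $0$ or of $2\Delta u$. By (10), $(\Delta a,\Delta v)$ is then within $0.04|\Delta u|$ of $(-\Delta u,-\Delta u)$ or of $(\Delta u,-3\Delta u)$. The last claim follows by summing the differences of (5). □

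At a peak for $b$, let $D=z_c(p)$ be the smallest waiting depth. We impose the conditions

$$a\le\varepsilon^2D,\qquad MH\le\varepsilon D,\qquad z_i(p)\le\varepsilon Ma\ \ (i\ne b),\qquad z_i(p)\ge(1+\sqrt\varepsilon)D\ \ (i\ne b,c). \tag{11}$$

In the next two lemmas, $\varepsilon>0$ is smaller than a suitable absolute constant, and the constants in $O(\cdot)$ are absolute. Put $V_k=-\log\|g_k\|^2$.

**Lemma 3.3** *Let a peak $p$ satisfy (11). Then the steps are full until a crossing for $c$ occurs at $t=p+M+1+s$, where*

$$2s^2a=(1+O(\varepsilon))D,\qquad\frac1{2\varepsilon}\le s\le\sqrt M-3.$$

*If this crossing is regular, then the next peak $p'=t+2$, of height $a'$, satisfies*

$$7aD\le a'^2\le19aD,\qquad V_{p'}-V_p=(1+O(\varepsilon))D,$$

$$z_b(p')=(2+O(\varepsilon))Ma,\qquad z_i(p')=z_i(p)-D+O(\varepsilon D)\quad(i\ne b,c).$$

*Proof* Note that (11) gives $H\le\varepsilon^2a$ and $M\ge\varepsilon^{-3}$. Step $p$ changes each waiting depth by at most $H$. A full step with $L_k=r_p$ adds $2a+O(H)$ to $z_b$ and $O(H)$ to the other depths. As long as such steps are taken, we have for $0\le j\le M$

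$$z_b(p+1+j)=v+2ja+O(jH),\qquad z_i(p+1+j)=z_i(p)+O(\varepsilon D)\quad(i\ne b). \tag{12}$$

The first of these vectors lies in $P_b^+\cup P_b^-$, and the others lie in $P_0$. All have minimum at least $-a+H$. By Lemma 3.1, the steps are indeed full, and $L_k=r_p$ for $p<k\le p+M$.

Put $k_j=p+M+1+j$ and $\bar s=\lceil\sqrt{D/a}\,\rceil$. Then $\bar sa=O(\varepsilon D)$ and $\bar s\le\sqrt{\varepsilon M}+1$. By (12), $z(p+1+j)\in P_b^+$ for $1\le j\le\bar s$. For $0\le j\le\bar s$, Lemma 3.1(b) gives

$$r_{p+1+j}>r_k\qquad(p+1+j<k\le k_0). \tag{13}$$

Define $\hat z(0)=z(k_0)$ and $\hat z(j+1)=\hat z(j)+\phi(r_{p+1+j})$. For all $i$ and $0\le j\le\bar s$,

$$\phi_i(r_{p+1+j})=-4ja+O(a+jH),\qquad\hat z_i(j)=z_i(k_0)-2j^2a+O(\varepsilon D). \tag{14}$$

The sequence $\hat z_c(j)$ decreases for $j\ge1$, with $\hat z_c(1)>0>\hat z_c(\bar s)$. Let $s<\bar s$ be the last index with $\hat z_c(s)\ge0$. Then (14) gives $2s^2a=(1+O(\varepsilon))D$, and the bounds on $s$ follow.

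Put $h=-\phi_c(r_{p+1+s})$. This decrement and its two neighbors equal $(4+O(\varepsilon))sa=O(\varepsilon D)$. For $j\le s$, all other coordinates of $\hat z(j)$ exceed $\hat z_c(j)$ by at least $\sqrt\varepsilon D/2\ge4h$. Consequently

$$\min\hat z(j)\ge0.9h\quad(j<s),\qquad\min z(p+1+j)\le0.6h\quad(j\le s+1).$$

The window at $k_j$ consists of the indices $p+1+j,\dots,k_j-1$. By induction, (13) and Lemma 3.1 give $z(k_j)=\hat z(j)$ and $L_{k_j}=r_{p+1+j}$ for $j\le s$. They also give $L_{k_s+1}=\max\{r_{p+2+s},r_{k_s}\}$. So $t=k_s$ is a crossing, with $l=p+1+s$.

Since $h^2=(8+O(\varepsilon))aD$, Lemma 3.2(a), (12) and (14) give the claims on $a'$ and $z(p')$.

Finally, in each of the steps $p,\dots,p'-1$, the estimate $L_k$ is a value of $r$ on $P_b^\pm$ or $P_c^+$. Thus $\log(g_k^{(c)})^2$ changes by at most $H$ per step. This logarithm equals $-V_p-a-D+O(H)$ at $p$ and $-V_{p'}+O(H)$ at $p'$. Hence $V_{p'}-V_p=D+a+O(MH)$. □

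Two peaks for $b$ at the same index $p$ are *aligned* if $e=|\Delta a|>0$ and

$$|\Delta v|\le4e,\qquad|\Delta z_i(k)|\le\frac{e\,z_i(p)}{4a}\quad(i\ne b,\ k=p,p+1). \tag{15}$$

Here $z_i(p)$ and $a$ refer to the first run. The *label* of a round consists of the sign of $v$, the integer $s$, and the type of the crossing.

**Lemma 3.4** *Let two aligned peaks satisfy (11) with the same $c$, and let their rounds have the same label. Then (9) holds and $|\Delta u|\ge1.4s^2e$. If both crossings are regular, then the next peaks are aligned and $e'\ge s^2e$.*

*Proof* By (11) and (15), $\|\Delta z(k)\|\le Me$ for $k=p,p+1$. We use the Lipschitz bound $M^{-3}$ for $E$. For $0\le j\le M$ it gives

$$\Delta z_b(p+1+j)=2j\Delta a+O(e),\qquad\Delta z_i(p+1+j)=\Delta z_i(p+1)+O(e/M)\quad(i\ne b).$$

Hence $\Delta\phi_i(r_{p+1+j})=-4j\Delta a+O(e)$ for $0\le j\le s+1$. For $j=0$ this uses the equality of the signs of $v$. Summing, we find

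$$\Delta z_i(t)=\Delta z_i(k_0)-2s^2\Delta a+O(se).$$

Now $|\Delta z_c(k_0)|\le eD/(4a)+O(e)=(\frac12+O(\varepsilon))s^2e$. Therefore

$$1.4s^2e\le|\Delta u|\le2.6s^2e.$$

Since $\|\Delta z(t)\|=O(Me)$ and the two differences of $\phi$ in (9) are $O(se)$, condition (9) holds.

For regular crossings, Lemma 3.2 gives $e'\ge s^2e$, $|\Delta v'|\le4e'$ and $a'\le7sa$. Thus $e'/a'\ge e/(14\varepsilon a)$. For $k=p',p'+1$ we also have

$$|\Delta z_b(k)|=O(Me),\qquad|\Delta z_i(k)|=O(e\,z_i(p)/a)\quad(i\ne b,c).$$

By Lemma 3.3 and (11), $z_b(p')\ge Ma$ and $z_i(p')\ge\sqrt\varepsilon\,z_i(p)/3$. So for every $i\ne c$,

$$|\Delta z_i(k)|=O(\sqrt\varepsilon)\,e'z_i(p')/a'.$$

This proves (15) at $p'$. □

Given $B\ge2$ and $S>0$, an *entry peak* is a peak for the index 2 such that

$$\frac a{SM^{3/4}},\qquad\frac{z_3(p)}{SM^{3/2}},\qquad\frac{z_{i+1}(p)-z_i(p)}{SM^{3/2}}\quad(3\le i<n)\qquad\text{lie in }[1/B,B].$$

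**Lemma 3.5** *Let $n\ge3$. There is $M_0(n,B)$ such that the following hold if $M\ge M_0(n,B)$ and $H\le SM^{1/4}$.*

*(a) An entry peak is followed by rounds as in Lemma 3.3 for as long as their crossings are regular. If all are regular, then all later steps are full, no component vanishes, and (7) holds.*

*(b) Let a set of real numbers $\xi$ parametrize runs with entry peaks at a common index. Suppose that any two of these peaks are aligned and satisfy $|\Delta a|\ge\gamma|\Delta\xi|$, where $\gamma>0$. Then the parameters whose rounds reach an irregular crossing have outer measure at most $H/\gamma$.*

*Proof* (a) Fix $\varepsilon$ small in terms of $n$ and $B$. Number the peaks $p_1,p_2,\dots$, with data $a_j,D_j$, and set $a_j=SM^{1/2}$ for $j\le0$. We prove (11) at $p_j$, assuming it at the earlier peaks.

Consider first the indices that have been waiting since $p_1$. By Lemma 3.3, the gaps between their depths change by $O(nB\varepsilon SM^{3/2})$ in total. These indices are therefore taken in the order $3,\dots,n$, and they satisfy the last condition of (11).

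Next consider the index of an earlier peak $p_l$. It receives the depth $(2+O(\varepsilon))Ma_l$, while the $n-3$ other waiting depths are at most $\varepsilon Ma_l$. Those indices are taken first, and this lowers its depth by at most $2n\varepsilon Ma_l$. So it too satisfies the last condition of (11) until it becomes the index $c$, at $p_{l+n-2}$.

Thus the indices are taken cyclically, and $D_j=\theta_jMa_{j-n+2}$. Here $\theta_j\in[1/(2B),2B]$ for $j\le n-2$, and $\theta_j\in[1,3]$ afterwards. Put $q_l=\log(a_{l+1}/a_l)$. Lemma 3.3 yields, for $1\le l<j$,

$$2q_l+q_{l-1}+\dots+q_{l-n+2}=\log(\beta_lM),\qquad7\theta_l\le\beta_l\le19\theta_l. \tag{16}$$

The initial values are $q_l=0$ for $l<0$ and $q_0=\frac14\log M+O(1)$.

Let $\eta_l$ solve the same recurrence with right-hand side $1$, with $\eta_0=\frac14$ and $\eta_l=0$ for $l<0$. Then $\eta_1=\frac38$, and subtracting consecutive equations gives

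$$\eta_l=\tfrac12(\eta_{l-1}+\eta_{l-n+1})\qquad(l\ge2).$$

Hence $\eta_l\ge2^{-n}$ for every $l\ge0$.

The characteristic polynomial $2X^{n-2}+X^{n-3}+\dots+1$ has all its roots in the open unit disk. Indeed, a root satisfies $2X^{n-1}=X^{n-2}+1$. For $|X|\ge1$ this forces $X=1$, which is not a root. It follows that

$$q_l=\eta_l\log M+O(1)\quad(l<j),\qquad\log(D_j/a_j)=2\eta_j\log M+O(1),$$

with constants depending only on $n$ and $B$. The waiting depths at $p_j$ are $O(Ma_{j-1})$. Also $D_j\ge SM^{3/2}/(2B)$ and $MH\le SM^{5/4}$. For large $M$ these estimates give the first three conditions of (11), and the induction is complete.

Suppose that all crossings are regular. In the rest of (a), constants may depend on everything except $j$ and $k$. Summing (16), we obtain

$$n\log a_j=\sum_{l=1}^j\log(\beta_lM)+O(1),\qquad7\le\beta_l\le57\quad(l\ge n-1).$$

The ratios $a_{j+1}/a_j$ are bounded and at least $2$. So Lemma 3.3 gives $\log V_{p_j}=\log a_j+O(1)$ for large $j$. We have $\|g_{k+1}\|\le\kappa\|g_k\|$ and $M\le p_{j+1}-p_j\le M+\sqrt M$. Hence $\log V_k=\log a_j+O(1)$ also for $p_j\le k\le p_{j+1}$. All limit points of $k^{-1}\log V_k$ therefore lie between

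$$\frac{\log(7M)}{n(M+\sqrt M)}\ge\frac{\log M}{nM}\qquad\text{and}\qquad\frac{\log(57M)}{nM}.$$

This is (7).

(b) Fix the labels of rounds $1,\dots,j$, and consider two runs with these labels whose first $j-1$ crossings are regular. By Lemmas 3.4 and 3.2(b), the values of $u$ and of $h-u$ at the $j$th crossing differ between the runs by at least

$$\gamma|\Delta\xi|\,s_1^2\cdots s_j^2.$$

The same holds for $z_c(t+3)$ if both runs satisfy the first condition in (8). So the parameters violating (8) at this crossing form three sets whose diameters sum to at most $4H/(\gamma s_1^2\cdots s_j^2)$. There are at most four labels for each value of $s$. The total outer measure is thus at most

$$\frac{4H}\gamma\sum_{j\ge1}\Big(4\sum_{s\ge1/(2\varepsilon)}s^{-2}\Big)^j\le\frac H\gamma$$

for small $\varepsilon$. □

*Proof of Theorem 3.1* Fix $M\ge M_0(n):=M_0(n,2)$. Define odd integers by $w_0=w_1=1$ and $w_{k+1}=w_k-2\hat w_k$, where

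$$\hat w_k=w_{k-1}\quad(1\le k\le M),\qquad\hat w_k=\min\{w_{k-1},\dots,w_{k-M}\}\quad(k>M).$$

The sign of $\hat w_k$ is not eventually constant, since otherwise $w_k$ would tend to infinity with the opposite sign. Choose $p>M+1$ with $\hat w_{p-1}>0>\hat w_p$. Then

$$\hat w_p=w_{p-1}<0,\qquad w_p=w_{p-1}-2\hat w_{p-1}=\hat w_{p+1},\qquad1\le|w_{p+1}|\le|w_p|-2. \tag{17}$$

Put $T_k=2\sum_{l=k}^{p-1}\max\{\hat w_l,0\}$ for $1\le k\le p+1$, and $T_0=T_1$. The sequence $T_k-w_k$ is nonincreasing and is positive at $k=p$.

We take $z_2(0)=\xi$ and $z_i(0)=T_0\xi+\zeta_i$ for $i\ge3$, where

$$1\le\frac{|w_p|\,\xi}{SM^{3/4}}\le\frac32,\qquad i-2\le\frac{\zeta_i}{SM^{3/2}}\le i-\frac74,$$

and let $S\to\infty$. At $k=0$, condition (2) reads $\alpha(R_0-\sigma\mu L_0)\le2(1-\sigma)$. Since $R_0\to\lambda_1$ from above, $\alpha_0$ is the same for all these initial points when $S$ is large. By the assumption on $L_0$, this step adds a fixed finite vector to $z$.

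We claim that for $k\le p+1$,

$$z_2(k)=w_k\xi+G_{2k},\qquad z_i(k)=T_k\xi+\zeta_i+G_{ik}\quad(i\ge3),$$

where the $G_{ik}$ remain bounded and their Lipschitz constants in $\xi$ tend to zero as $S\to\infty$.

Suppose this holds up to some $k$ with $1\le k\le p$. Then $z(0),\dots,z(k)$ lie in $P_2^+\cup P_2^-$, even when $H$ is replaced by a margin tending to infinity with $S$. By Lemma 3.1, step $k$ is full, and $L_k$ is the largest $r_l$ among the indices $l$ of the window with $w_l=\hat w_k$. These values lie in $(\lambda_1,\lambda_2)$, where $\phi_i$ is increasing. Thus $\phi_i(L_k)$ is a maximum of functions with the same linear part, and Lemma 3.1(a) proves the claim for $k+1$.

For large $S$, (17) now shows that $p$ is an entry peak with $B=2$, and $H\le SM^{1/4}$. For fixed $\zeta$, any two of these peaks are aligned and satisfy $|\Delta a|\ge|\Delta\xi|$. By Lemma 3.5, all $\xi$ outside a set of measure $H$ are good. The length of the interval of $\xi$ tends to infinity with $S$. Fubini's theorem and Remark 2.1 complete the proof. □

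*Proof of Theorem 3.2* Put $\pi=\phi(L_0)$, so that $0<\pi_2<\dots<\pi_n$. For $k<K$ we have $L_k=L_0>r_k$. Hence these steps are full and $z(k)=z(0)+k\pi$ for $k\le K$. Each step multiplies the weights in (6) by a decreasing function of the eigenvalue, so $r_0>r_1>\dots>r_K$.

Let $\Omega$ be the set of $\zeta\in R^{n-1}$ such that no $r(\zeta+j\pi)$, $j\ge0$, is an eigenvalue. For large $j$, locally uniformly in $\zeta$, the vector $\zeta+j\pi$ lies in $P_2^+$ with a margin proportional to $j$. Also, $r$ is analytic and nonconstant. Thus $\Omega$ is open and has full measure.

Fix a closed box $Q\subset\Omega$, and let $z(0)=\zeta\in Q$. The constants below may depend on $Q$, $A$, $L_0$ and $\sigma$, but not on $M$. Lemma 3.1(a) for large $j$ and compactness for small $j$ give

$$\phi_i(r(\zeta+j\pi))=-2\zeta_2-2j\pi_2+F_{ij}(\zeta). \tag{18}$$

Here the $F_{ij}$ are uniformly bounded on $Q$, and their Lipschitz constants are summable over $j$.

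Define $\hat z(0)=z(K)$ and $\hat z(j+1)=\hat z(j)+\phi(r_j)$. For $j\le2\sqrt K$,

$$\hat z_i(j)=K\pi_i-j^2\pi_2+O(j+1).$$

Let $M$ be large. The last $s\le2\sqrt K$ with $\hat z_2(s)\ge0$ satisfies $s=\sqrt K+O(1)$. The decrement $h=-\phi_2(r_s)$ and its two neighbors equal $2s\pi_2+O(1)$. Therefore $\min\hat z(j)\ge0.9h$ for $j<s$, while $\min z(s+1)\le0.6h$. By Lemma 3.1(b),

$$r_0>\dots>r_{s+1}>r(\hat z(j))\qquad(j<s).$$

For $j\le s+1\le M$, the window at $K+j$ consists of $j,\dots,K+j-1$. By induction, $z(K+j)=\hat z(j)$ and $L_{K+j}=r_j$ for $j\le s$, and $t=K+s$ is a crossing for the index 2.

If this crossing is regular, the resulting peak has height of order $\sqrt K$ and waiting depths $K(\pi_i-\pi_2)+O(\sqrt K)$. It is an entry peak with $S=1$ and some $B$ independent of $M$. Moreover, $H\le M^{1/4}$ for large $M$.

Now vary only $\xi=\zeta_2$. Divide the parameters into $O(1)$ classes according to $s$ and the type of the crossing. Within a class, (18) gives

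$$\Delta z_i(t)=-2s\Delta\xi+O(|\Delta\xi|),\qquad\|\Delta\phi(r_s)\|+\|\Delta\phi(r_{s+1})\|=O(|\Delta\xi|).$$

So (9) holds. By Lemma 3.2(b), the irregular crossings occupy a set of measure $O(H/\sqrt K)$.

For the regular ones, $e=|\Delta a|\ge\sqrt K|\Delta\xi|$, and the waiting depths differ by $O(e)$. Since $z_i(p)/a\to\infty$, the peaks are aligned. Lemma 3.5 applies with $\gamma=\sqrt K$. By Fubini's theorem, the set $Z_M$ of vectors $z(0)$ that are not good satisfies

$$|Z_M\cap Q|=O(M^{-3/4}\log M). \tag{19}$$

The set $\Omega$ is a countable union of such boxes, so (19) and Remark 2.1 prove (a). Moreover, $\sum_MM^{-1/2}|Z_M\cap Q|<\infty$. Hence, for almost every $x_0$, the sum of $M^{-1/2}$ over the exceptional $M$ is finite. This implies (b). □

## 4 A lower bound on the error

The upper bound in (7) limits the order at good initial points. The next result limits it at every initial point and in every dimension.

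**Theorem 4.1** *Assume that (H) holds and that Algorithm (W), with either start and any $M\ge1$, generates an infinite sequence. Suppose that $2\rho(1-\sigma)>1$, or that only finitely many steps are not full. Then*

$$\limsup_{k\to\infty}\Big(\log\frac1{\|g_k\|}\Big)^{1/k}\le(2M)^{2/M}. \tag{20}$$

*Proof* The set of nonzero components is eventually constant. It has at least two elements, since otherwise $L_k$ would eventually equal the remaining eigenvalue and the algorithm would stop. Let $\lambda_-<\lambda_+$ be its extreme eigenvalues, with components $g_k^-$ and $g_k^+$.

Since $f_k\le f_0$, the number $G=\sup_k\|g_k\|$ is finite. Put

$$X_k=2\log(G/g_k^-)\ge0,\qquad Y_k=2\log(G/g_k^+)\ge0.$$

By (6), there is $c_0>0$ such that, for large $j$,

$$r_j-\lambda_-\ge c_0e^{-Y_j},\qquad\lambda_+-r_j\ge c_0e^{-X_j}.$$

For large $k$ we have $\alpha_k\le1/L_k<1/\lambda_-$, so $X_k$ is nondecreasing. Also $L_k\ge r_{k-M}$, and $L_k=r_j$ for some $j\in[k-M,k-1]$. Thus, for a constant $C$,

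$$X_{k+1}\le X_k+2Y_{k-M}+C,\qquad Y_{k+1}\le Y_k+2X_{k-1}+C, \tag{21}$$

where the second inequality is so far proved for full steps.

If step $k$ is not full, then $\alpha_k/\rho$ was rejected. This gives $\alpha_k\lambda_+\ge\alpha_kR_k>2\rho(1-\sigma)$. When $2\rho(1-\sigma)>1$, the factor $|1-\alpha_k\lambda_+|$ is therefore bounded away from zero. So (21) holds for all large $k$ under either hypothesis.

Add $C/2$ to both sequences to remove $C$ from (21). Let $\theta>1$ solve

$$(\theta-1)^2\theta^{M+1}=4.$$

The sequences $\Lambda\theta^k$ and $\frac12\Lambda(\theta-1)\theta^{M+k}$ satisfy the resulting recurrences with equality. By induction they dominate $X_k$ and $Y_k$ when $\Lambda$ is large. Hence

$$\|g_k\|\ge G\exp(-\Lambda\theta^k/2).$$

If $\theta\ge1+1/M$, then $\theta^M\le4M^2$. Otherwise $\theta^M<e<4M^2$. This proves (20). □

**Remark 4.1** The values $\rho=0.87$ and $\sigma=10^{-4}$ used in [10] satisfy $2\rho(1-\sigma)>1$. For these values, fixed $n\ge3$ and $L_0$ as in Theorem 3.1, the best R-order of a nonterminating run is therefore $1+\Theta(\log M/M)$ as $M\to\infty$.

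## 5 Conclusion

We have related the window length to the number of distinct eigenvalues for the gradient method of Shi and Wang on quadratics. A sufficiently long window gives R-order $1+(\log M+O(1))/(nM)$ on a set of positive measure for generic $L_0$, and with high probability after the warm-up (S2). Theorem 4.1 shows, under its hypotheses, that the dependence on $M$ cannot be improved in order of magnitude. Within the range covered by our results, a much longer window lowers the order, which agrees qualitatively with the observation in [10] that small problems favor small $M$.

The results are asymptotic. The threshold $M_0(n)$ produced by the proof is very large, and we make no claim about finite precision or nonquadratic functions. We have not proved superlinear convergence almost everywhere for a fixed $M$. It also remains open whether the warm-up can be removed from Theorem 3.2, and whether $M_0(n)$ can be taken linear in $n$, as for cyclic steepest descent.
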